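# Robust Ranking and Selection with Unknown Critical Scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we study robust ranking and selection (R&S) with $k$ designs and $m$ input scenarios, where designs are compared by their worst-case means. If the means were known, the optimal computing budget allocation (OCBA) would simulate only $k+m-1$ critical scenarios. We ask by what factor the budget must grow for a procedure that does not know the means to match the error exponent of this allocation at every configuration of means. For independent normal outputs with a common variance, the smallest such factor is $m/4+\ln k+O(m^{3/4})$, uniformly in $k$. For two designs with a common variance, it exceeds $(1+\sqrt m)^2/4$ by at most 10. For known unequal variances with bounded ratios, we give an explicit formula with remainder $O(m^{3/4})$. The lower bounds cover all adaptive procedures, and the upper bounds come from explicit procedures.

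*Key words:* Ranking and selection; input uncertainty; OCBA; large deviations; adaptive sampling.

## 1 Introduction

Simulation is often used to choose one of finitely many system designs, and ranking and selection (R&S) decides how the replications should be divided among them. Under a fixed budget, the optimal computing budget allocation (OCBA) approach seeks the division that makes a false selection least likely (Chen et al., 2000; Glynn & Juneja, 2004). When the input distribution is uncertain, each of the $k$ designs can be simulated under $m$ plausible scenarios and judged by its worst-case mean (Fan et al., 2020). The same model appears in game-tree search as maximin action identification (Garivier et al., 2016).

Gao et al. (2017) derived the OCBA rule for this problem. It uses only $k+m-1$ of the $km$ scenarios, namely all scenarios of the best design and the worst-case scenario of each competitor. These critical scenarios depend on the unknown means, so their R-OCBA procedure estimates them. This raises a question: how much additional budget is needed because the critical scenarios and their proportions are unknown? We measure it by the smallest factor by which the budget must be multiplied to recover the OCBA error exponent at every configuration, and call this factor the *price*. It is the difficulty ratio of Degenne (2023), applied to the robust problem.

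For $m=1$, the price is known to be of order $\ln k$ (Audibert et al., 2010; Carpentier & Locatelli, 2016; Degenne, 2023), and it exceeds one for every $k\ge3$ (Goldberger, 2026). Khair & Komiyama (2026) found the leading constant for a closely related benchmark under a common variance. Tracking an estimated optimal allocation can even give a zero exponent (Wu & Zhou, 2018; Li & Wan, 2026). Degenne (2023) also showed that testing whether all of several means exceed a known threshold can have a price linear in their number.

Much less is known for $m>1$. Wan et al. (2024) refined the robust OCBA rule. Li et al. (2025) proved exponential error decay for an additive allocation (AA) procedure, which samples the $k+m-1$ estimated critical scenarios equally. Li et al. (2026) analyzed an elimination procedure whose guarantee involves the gaps of all $km$ scenarios, and their upper and lower bounds do not match. To our knowledge, the joint order of the price in $k$ and $m$ has not been determined.

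In this research, we determine the price together with its leading constants, for independent normal outputs whose variances are known and have bounded ratios. With a common variance, it is $m/4+\ln k+O(m^{3/4})$. In comparison, AA pays at least $(k+m-1)/2$ and equal allocation pays at least $km/2$. The main difficulty is the upper bound. Any scenario of any apparently good design may conceal a bad mean, yet the term $m/4$ pays for a thorough examination of only one design. We show that a single examination can be shared among all designs.

Section 2 defines the price and states the main result. Section 3 proves the lower bound and develops the procedures. Section 4 evaluates the bounds in examples, and Section 5 concludes.

## 2 Problem Statement

This section fixes the model and defines the quantity to be optimized.

### 2.1 Preliminaries

There are $k\ge2$ designs, each with $m\ge1$ scenarios. A replication of scenario $j$ of design $i$ has distribution $N(\mu_{i,j},\sigma_{i,j}^2)$, and all replications are independent. The means are unknown. The variances are known and positive, and we choose the unit so that $\min_{i,j}\sigma_{i,j}=1$. We use the following notation:

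- $v_i=\max_j\mu_{i,j}$: the worst-case mean of design $i$, attained at scenario $r_i$;
- $b=\arg\min_i v_i$: the best design;
- $\Delta_l=v_l-v_b$ and $v^*=\min_{l\ne b}v_l$;
- $\underline s_i=\min_j\sigma_{i,j}^2$ and $\bar s_i=\max_j\sigma_{i,j}^2$;
- $\tau_i=\min_{l\ne i}\min_j\sigma_{l,j}$: the smallest standard deviation outside design $i$;
- $\kappa=\max_{i,j}\sigma_{i,j}$.

As in Gao et al. (2017), $b$ and every $r_i$ are assumed to be unique. Let $\Theta$ be the set of mean matrices with this property. Constants in $O(\cdot)$ depend only on $\kappa$.

### 2.2 Problem Formulation

Gao et al. (2017) bound the probability of false selection by a sum over the comparisons between $(b,j)$ and $(l,r_l)$. Over all allocation proportions $\alpha$, the best exponential decay rate of this bound is

$$
\mathcal R^*(\mu)=\max_{\alpha}\ \min_{j,\ l\ne b}\ \frac{(v_l-\mu_{b,j})^2}{2\left(\sigma_{b,j}^2/\alpha_{b,j}+\sigma_{l,r_l}^2/\alpha_{l,r_l}\right)}. \tag{1}
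$$

A *procedure* $\pi$ is given a budget $n$, takes at most $n$ replications, and selects a design $\hat b$. It may be adaptive and randomized. Its exponent is

$$
\mathcal R_\pi(\mu)=\liminf_{n\to\infty}\,-\frac1n\ln P_\mu\{\hat b\ne b\}.
$$

The price of $\pi$ and the optimal price are

$$
\rho(\pi)=\sup_{\mu\in\Theta}\frac{\mathcal R^*(\mu)}{\mathcal R_\pi(\mu)},\qquad \rho^*=\inf_\pi\rho(\pi). \tag{2}
$$

The limit in $n$ is taken with $k$, $m$ and $\mu$ fixed. Define

$$
M=\max_i\sum_{j=1}^m\frac{\sigma_{i,j}^2}{(\sigma_{i,j}+\tau_i)^2},\qquad
\Lambda=\max_{(i_1,\dots,i_k)}\ \sum_{p=1}^k\frac{\bar s_{i_p}}{\underline s_{i_1}+\dots+\underline s_{i_p}}, \tag{3}
$$

where the second maximum is over all orderings of the designs.

**Theorem 1** *In the model of Section 2.1, there is a constant $C_\kappa$, depending only on $\kappa$, such that*

$$
M+\Lambda+\frac{\sqrt m}{2\kappa^3}-18\kappa^3\ \le\ \rho^*\ \le\ M+\Lambda+C_\kappa\min\{k,m^{1/4}\}\sqrt m. \tag{4}
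$$

*In particular, if the variances are equal, then $\rho^*=m/4+\ln k+O(m^{3/4})$ uniformly in $k$.*

Since $M\ge m/(4\kappa^2)$ and $\Lambda\ge\kappa^{-2}\ln k$, we have $\rho^*/(M+\Lambda)\to1$ whenever $k+m\to\infty$ with $\kappa$ bounded. For fixed $k$ and large $m$, the next term has exact order $\sqrt m$. The two inequalities are proved in Sections 3.1 and 3.2.

## 3 Selection Procedure

We first find what every procedure must pay. We then construct a procedure that pays no more to first order, and refine the result for two designs.

### 3.1 Lower Bound on the Price

We start with a known change-of-measure bound.

**Lemma 2** (Komiyama et al., 2022; Degenne, 2023) *Let $\rho(\pi)<\infty$ and $\nu\in\Theta$. Let $\omega$ be a limit point of $(E_\nu[n_{i,j}]/n)_{i,j}$, where $n_{i,j}$ is the number of replications of $(i,j)$. Then every $\lambda\in\Theta$ whose best design differs from that of $\nu$ satisfies*

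$$
\frac{2\mathcal R^*(\lambda)}{\rho(\pi)}\le2\mathcal R_\pi(\lambda)\le\sum_{i,j}\omega_{i,j}\frac{(\nu_{i,j}-\lambda_{i,j})^2}{\sigma_{i,j}^2}.
$$

*Proof.* The first inequality is (2). Let $F$ be the event that the best design of $\nu$ is selected. The data-processing inequality gives

$$
\sum_{i,j}E_\nu[n_{i,j}]\frac{(\nu_{i,j}-\lambda_{i,j})^2}{2\sigma_{i,j}^2}\ge -P_\nu\{F\}\ln P_\lambda\{F\}-\ln2.
$$

Here $P_\nu\{F\}\to1$, and $F$ is a false selection under $\lambda$. Divide by $n$ and pass to the subsequence that defines $\omega$. □

We apply the lemma at widely separated scales, a device used for $m=1$ by Degenne (2023) and Khair & Komiyama (2026). A single reference configuration produces both terms in (3), which is why they add.

**Theorem 3** *Label the designs so that design 1 attains $M$ and design 2 has a scenario with standard deviation $\tau_1$. Put $V=\sum_j\sigma_{1,j}^2$ and $B_p=\underline s_1+\dots+\underline s_p$. Then*

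$$
\rho^*\ge M\Big(1+\frac{\tau_1}{\sqrt V}\Big)^2+\sum_{p=3}^k\frac{\bar s_p}{(\sqrt{\bar s_p}+\sqrt{B_{p-1}})^2}. \tag{5}
$$

*The right-hand side is at least the lower bound in (4).*

*Proof.* Fix $\pi$ with $\rho=\rho(\pi)<\infty$. Choose $j_2$ with $\sigma_{2,j_2}=\tau_1$, and for $p\ge3$ choose $j_p$ with $\sigma_{p,j_p}^2=\bar s_p$. For $\theta\ge2$, define $\nu\in\Theta$ by

$$
\nu_{1,j}=-j/m,\qquad \nu_{p,j_p}=\theta^{2p},\qquad \nu_{p,j}=-\theta^{2p+2}\quad(p\ge2,\ j\ne j_p).
$$

Its best design is 1. Let $\theta\to\infty$ along a sequence on which the vectors of Lemma 2 converge, and call the limit $\omega$.

Two families of alternatives will be used, each with a scale $x$. To bound (1) from below for them, we spread a fraction $1/\theta$ of the budget evenly over all scenarios. A comparison with gap at least $\theta x$ then has rate at least $\theta x^2/(4\kappa^2km)$. Such comparisons do not affect a lower bound of order $x^2$.

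*First family.* Fix $j$ and $u\in(0,1)$, and put $x=\theta^5$. Obtain $\lambda$ from $\nu$ by setting $\lambda_{1,j}=ux$ and $\lambda_{2,j_2}=-(1-u)x$. Then $\lambda\in\Theta$ and design 2 is best. The comparison of $(2,j_2)$ with $(1,j)$ has gap $x$, and all others in (1) have gap at least $\theta x$.

Dividing the remaining budget between these two scenarios in proportion to their standard deviations gives $2\mathcal R^*(\lambda)\ge(1-o(1))x^2/(\sigma_{1,j}+\tau_1)^2$. By Lemma 2,

$$
\rho\Big[\frac{\omega_{1,j}u^2}{\sigma_{1,j}^2}+\frac{\omega_{2,j_2}(1-u)^2}{\tau_1^2}\Big]\ge\frac1{(\sigma_{1,j}+\tau_1)^2}. \tag{6}
$$

Multiply by $\sigma_{1,j}^2$ and sum over $j$. With $u=\sqrt V/(\sqrt V+\tau_1)$, we have $(1-u)^2V/\tau_1^2=u^2$, so

$$
\rho\Big(\sum_j\omega_{1,j}+\omega_{2,j_2}\Big)\ge M\Big(1+\frac{\tau_1}{\sqrt V}\Big)^2. \tag{7}
$$

*Second family.* Fix $p\ge3$ and put $x=\theta^{2p+1}$. Obtain $\lambda$ from $\nu$ by setting $\lambda_{p,j_p}=-x$ and, in each design $i<p$, setting the mean of one scenario of variance $\underline s_i$ to $x/\theta$. Each of the latter changes has size at most $2x/\theta$ and makes that scenario the unique worst case. Now $\lambda\in\Theta$ and design $p$ is best.

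Only the comparisons of $(p,j_p)$ with designs $i<p$ have gap below $\theta x$, and their gaps exceed $x$. Give a share $\beta$ of the remaining budget to $(p,j_p)$, and a share $(1-\beta)\underline s_i/B_{p-1}$ to the worst-case scenario of each $i<p$. Optimizing $\beta$ gives $2\mathcal R^*(\lambda)\ge(1-o(1))x^2/(\sqrt{\bar s_p}+\sqrt{B_{p-1}})^2$. By Lemma 2,

$$
\rho\,\omega_{p,j_p}\ge\frac{\bar s_p}{(\sqrt{\bar s_p}+\sqrt{B_{p-1}})^2}. \tag{8}
$$

The entries of $\omega$ in (7) and (8) are distinct and sum to at most one. This proves (5).

The first term of (5) is at least $M+2M/(\kappa\sqrt m)\ge M+\sqrt m/(2\kappa^3)$. For the comparison with (4), we use the remaining freedom in the labeling: take an ordering that attains $\Lambda$ and move designs 1 and 2 to the front. Their two terms in $\Lambda$ total at most $2\kappa^2$. Any other design, with original position $p$ and denominator $B\ge p$ in (3), contributes to (5) at least

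$$
\frac{\bar s}{(\kappa+\sqrt{B+2\kappa^2})^2}\ge\frac{\bar s}{(\sqrt B+3\kappa)^2}\ge\frac{\bar s}{B}-\frac{6\kappa^3}{p^{3/2}},
$$

where $\bar s$ is its largest variance. Since $6\sum_{p\ge1}p^{-3/2}<16$, the sum in (5) is at least $\Lambda-18\kappa^3$. Thus (5) holds for every admissible labeling, while the last assertion of the theorem is claimed only for this one. □

With equal variances, (5) reads

$$
\rho^*\ge\frac{(1+\sqrt m)^2}{4}+\sum_{p=3}^k\frac1{(1+\sqrt{p-1})^2}. \tag{9}
$$

The first term has a simple interpretation. The apparent best design may be inferior because of a single scenario. An allocation that knows this scenario needs to resolve only one comparison, while a procedure that does not know it must guard against all $m$ possibilities.

### 3.2 Sequential Selection Procedure

Fix $\mu\in\Theta$ and write $g=\sqrt{2\mathcal R^*(\mu)}$. This quantity is used only in the analysis. We need two lemmas.

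**Lemma 4** *The following hold.*

(a) $\sum_{l\ne b}\underline s_l\,g^2/\Delta_l^2\le1$.

(b) $\sum_j g^2/(v^*-\mu_{b,j})^2\le1$.

(c) *Each $l\ne b$ has a scenario $z_l$ with* $\mu_{l,z_l}-v_b\ge g(\sigma_{l,z_l}+\tau_l)\ge2g$.

*Proof.* A maximizer $\alpha$ of (1) satisfies

$$
(v_l-\mu_{b,j})^2\ge g^2\Big(\frac{\sigma_{b,j}^2}{\alpha_{b,j}}+\frac{\sigma_{l,r_l}^2}{\alpha_{l,r_l}}\Big)\qquad\text{for all } j \text{ and } l\ne b. \tag{10}
$$

Taking $j=r_b$ gives $\alpha_{l,r_l}\ge\underline s_lg^2/\Delta_l^2$. Taking $l$ with $v_l=v^*$ gives $\alpha_{b,j}\ge g^2/(v^*-\mu_{b,j})^2$. Summing proves (a) and (b). By the Cauchy–Schwarz inequality, (10) also gives $\Delta_l\ge g(\sigma_{l,r_l}+\sigma_{b,r_b})$. Since $\sigma_{b,r_b}\ge\tau_l$, (c) holds with $z_l=r_l$. □

Our procedures have an integer parameter $T$. To simulate a scenario *at level* $w$ means to average its first $\lceil wT\rceil$ replications in a given stream. Streams are independent, and their number is bounded in terms of $k$ and $m$. For a sample mean $a$, let $w_a$ be its sample size divided by $T$, let $\xi_a$ be its error, and let $\sigma_a^2$ be the variance of its scenario. Consider the condition

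$$
\sum_a\frac{w_a\xi_a^2}{\sigma_a^2}<g^2\quad\text{for every family of computed sample means from distinct streams.} \tag{11}
$$

In particular, under (11) a sample mean at level $w$ has absolute error less than $g\sigma_a/\sqrt w$. The next lemma makes the analysis deterministic, in the spirit of computing with a bounded number of erroneous answers (Kenyon & Yao, 1990).

**Lemma 5** *Suppose that a procedure always uses at most $\bar\rho T+N_0$ replications, with $\bar\rho$ and $N_0$ independent of $T$ and $\mu$. Suppose also that, for each $\mu\in\Theta$, it selects $b$ whenever (11) holds. Then, with $T=\lfloor(n-N_0)/\bar\rho\rfloor$, its price is at most $\bar\rho$.*

*Proof.* Generate all $N$ possible streams in advance. If (11) fails, there are sample sizes in $\{1,\dots,n\}$, one for each stream, for which the squared standardized errors sum to at least $g^2T$. For fixed sizes this sum is $\chi_N^2$. Hence

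$$
P_\mu\{\hat b\ne b\}\le n^NP\{\chi^2_N\ge g^2T\}=\exp\{-n\mathcal R^*(\mu)/\bar\rho+O_{N}(\ln n)\},
$$

where the last term is taken as $n\to\infty$ with everything else fixed. □

The procedure has three parts. Screening removes designs in rounds, following Audibert et al. (2010) and Karnin et al. (2013), but simulates only one scenario of a removed design accurately. Shortlisting gives each remaining design a score. Scanning then searches the apparent best design for a concealed bad scenario, as the AA procedure of Li et al. (2025) does. The essential difference is that our scan omits the shortlisted scenarios and uses fixed thresholds.

Each step of each round below uses new streams. Ties are broken by index.

**R-SCAN Procedure**

1. *Screening.* Set $A=\{1,\dots,k\}$. While $K=|A|>36m^{1/4}$, repeat:
   - a. Put $h=\max\{6,(K/m)^{1/6}\}$, $q=\lfloor K/h\rfloor$ and $d=\lfloor K/h^2\rfloor$. Let $W$ be the sum of the $K-q-2d$ smallest values $\underline s_i$, $i\in A$. Put $c=\kappa^2h^2/(dW)$.
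   - b. Simulate every scenario of every $i\in A$ at level $c$, and let $Y_i$ be the largest sample mean of design $i$. The $q+d$ designs with the largest $Y_i$ are the *candidates*.
   - c. For each candidate $i$, simulate the scenario attaining $Y_i$ at level $c+\bar s_i/\big((1-3/h)^2W\big)$. Remove from $A$ the $q$ candidates with the largest new sample means.
2. *Shortlisting.* For each $i\in A$:
   - a. Simulate every scenario at level $c_0=\kappa^2/\sqrt m$. Let $L_i$ consist of the $\min\{m,\lceil49\sqrt m\rceil\}$ scenarios with the largest sample means.
   - b. Simulate every scenario in $L_i$ at level $4\kappa^2$, and pick the one with the largest sample mean.
   - c. Simulate that scenario at level $4\kappa^2\sqrt m$. Its sample mean is the *score* $U_i$.
3. *Scanning.* Queue the designs of $A$ by increasing score, and make the first one current. Put
$$a_{i,j}=\Big(1+\frac1{\sqrt m}\Big)\frac{\sigma_{i,j}^2}{(\sigma_{i,j}+\tau_i)^2}.$$
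Repeat until $T$ sweeps in total have passed:
   - a. Perform a sweep of the current design $i$. In the $t$-th sweep of this design, extend the scanning stream of each $j\notin L_i$ to $\lceil c_0T+a_{i,j}t\rceil$ replications.
   - b. If $i$ has a successor in the queue and one of these sample means exceeds the successor's score, the sweep *fails* and the successor becomes current. Otherwise the sweep *passes*.
4. Select the current design.

In the budget counts below, we omit rounding and other terms that do not grow with $T$. They are absorbed in $N_0$.

**Lemma 6** *Screening uses at most $(\Lambda+O(m^{3/4}))T$ replications. Under (11), it never removes $b$.*

*Proof.* In every round $36\le h^2\le K$. Therefore

$$
q\ge\frac K{2h},\qquad d\ge\frac{K}{2h^2},\qquad q+2d\le\frac{4K}{3h},\qquad W\ge\frac K2. \tag{12}
$$

Assume (11) and $b\in A$, and put $G=g\sqrt W$. Order the $K-1$ competitors in $A$ by increasing $\Delta_l$. The first $K-q-2d$ of them have $\sum\underline s_l\ge W$, so by Lemma 4(a) the last of these has $\Delta_l\ge G$. Thus at least $q+2d$ designs in $A$ have $\Delta_l\ge G$.

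Call a design *disturbed* if one of its sample means in this round has absolute error above $G/h$. All levels in the round are at least $c$, so each disturbed design contributes more than $cG^2/(\kappa^2h^2)=g^2/d$ to (11). Hence fewer than $d$ designs are disturbed.

It follows that at least $q+d$ designs have $Y_i\ge v_b+(1-1/h)G$, and so every candidate does. For an undisturbed candidate, the scenario attaining $Y_i$ has true mean at least $v_b+(1-2/h)G$. Its new sample mean is then at least $v_b+(1-3/h)G$. There are more than $q$ undisturbed candidates. If $b$ is a candidate, its level in Step 1c and (11) put its new sample mean strictly below $v_b+(1-3/h)G$. Thus $b$ is not removed.

We now count replications in units of $T$, without assuming (11). By (12), the terms $c$ cost at most $K(m+1)c=O(mh^4/K)$ in a round. Write $s(A)=\sum_{i\in A}\underline s_i$. Again by (12), $s(A)/W=1+O(1/h)$. The remaining cost of candidate $i$ is therefore $\bar s_i/s(A)+O(1/(hK))$, and $\bar s_i/s(A)\le\kappa^2/K$. The round costs at most

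$$
\sum_{i\text{ removed}}\frac{\bar s_i}{s(A)}+O\Big(\frac{mh^4}{K}+\frac1{h^2}\Big). \tag{13}
$$

List the survivors of screening first, followed by the removed designs in reverse order of removal. In each round, $A$ is an initial segment of this list. Hence the sums in (13), taken over all rounds, total at most $\Lambda$.

Divide the remainder in (13) among the $q$ removed designs. The design at position $p\le K$ is charged

$$
O\Big(\frac{mh^5}{K^2}+\frac1{hK}\Big)=O\Big(\frac m{p^2}+\frac{m^{1/6}}{p^{7/6}}\Big).
$$

Every removed design has $p>K-q\ge5K/6>30m^{1/4}$. The charges therefore sum to $O(m^{3/4})$. □

**Lemma 7** *If $K$ designs survive screening, Steps 2 and 3 use at most $(M+O(K\sqrt m))T$ replications. If $b$ survives and (11) holds, then $b$ is selected.*

*Proof.* Step 2 and the terms $c_0T$ in Step 3 use $O(K\sqrt m)T$ replications. There are at most $T+K-1$ sweeps, and $\sum_ja_{i,j}\le(1+1/\sqrt m)M\le M+\sqrt m$ for every $i$. This proves the count.

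Now assume (11) and $b\in A$, and put $\varepsilon=gm^{1/4}\ge g$. Absolute errors are less than $\varepsilon$ in Steps 2a and 3, and less than $g/2$ in Steps 2b and 2c. Consequently, for each $i\in A$,

$$
\max_{j\in L_i}\mu_{i,j}>v_i-2\varepsilon,\qquad \max_{j\in L_i}\mu_{i,j}-\frac{3g}2<U_i<v_i+\frac g2. \tag{14}
$$

*No sweep of $b$ fails.* Suppose $j\notin L_b$. Then $|L_b|\ge49\sqrt m$, and Lemma 4(b) gives a scenario $j'\in L_b$ with $\mu_{b,j'}\le v^*-7\varepsilon$. Since $j'$ was preferred to $j$ in Step 2a, we have $\mu_{b,j}<v^*-5\varepsilon$. All scanning means of $b$ are thus below $v^*-4\varepsilon$. By (14), every competitor has a score above $v^*-3.5\varepsilon$. Hence $b$, once current, remains current.

*The scan reaches $b$.* Let $l$ precede $b$ in the queue. If $z_l\in L_l$, then (14) and Lemma 4(c) give $U_l>v_b+g/2>U_b$, which is impossible. Hence $z_l\notin L_l$, and every sweep of $l$ includes $z_l$.

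Suppose that $b$ never becomes current. Let $t_l$ be the number of passed sweeps of design $l$. Then $\sum_lt_l=T$, where the sum is over the designs preceding $b$. Put $y=\max\{U_b-v_b,0\}$, so that $y<g/2$.

The successor of any such $l$ has score at most $U_b\le v_b+y$. If $t_l\ge1$, the scanning mean of $(l,z_l)$ after the last passed sweep of $l$ is therefore at most $v_b+y$. By Lemma 4(c), its absolute error is at least

$$
g(\sigma_{l,z_l}+\tau_l)-y\ge(\sigma_{l,z_l}+\tau_l)(g-y/2).
$$

Its sample size is at least $a_{l,z_l}t_l$. These sample means together contribute at least $(1+1/\sqrt m)(g-y/2)^2$ to (11). The score $U_b$ has absolute error at least $y$, and contributes at least $4\sqrt m\,y^2\ge(1+\sqrt m)(y/2)^2$. All these means come from distinct streams. By the Cauchy–Schwarz inequality,

$$
\Big(1+\frac1{\sqrt m}\Big)\Big(g-\frac y2\Big)^2+(1+\sqrt m)\Big(\frac y2\Big)^2\ge g^2\Big(\frac{\sqrt m}{1+\sqrt m}+\frac1{1+\sqrt m}\Big)^{-1}=g^2.
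$$

This contradicts (11). □

*Proof of Theorem 1.* The lower bound was proved in Section 3.1. Screening takes place only if $k>36m^{1/4}$, and at most $\min\{k,36m^{1/4}\}$ designs enter Step 2. Lemmas 5–7 now give the upper bound. With equal variances, $M=m/4$ and $\Lambda=\sum_{p=1}^k1/p$. □

Lemma 7 explains why one scan suffices. The benchmark itself limits how many scenarios of the best design can lie near $v^*$. Once those scenarios are set aside, the best design cannot lose its place. A false selection therefore requires that every passed sweep conceal a bad scenario of some competitor, and the costs of concealment add across competitors.

**Remark 1** R-SCAN uses only the ratios of the variances, so a common variance need not be known. The lower bound applies to all procedures, including those that estimate the variances, such as R-OCBA.

**Remark 2** The rate (1) comes from a bound on the probability of false selection. If that probability is optimized directly over static allocations, with selection by sample means, the best rate is

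$$
\max_\alpha\ \min_{j,\ l\ne b}\ \min_x\ \frac12\Big[\frac{\alpha_{b,j}(x-\mu_{b,j})_+^2}{\sigma_{b,j}^2}+\sum_r\frac{\alpha_{l,r}(\mu_{l,r}-x)_+^2}{\sigma_{l,r}^2}\Big]\ \ge\ \mathcal R^*(\mu).
$$

Theorem 1 also holds for this benchmark. The lower bound carries over because the benchmark is larger. The upper bound needs only Lemma 4, with $g^2/2$ equal to the displayed rate. Taking $x=v_b$ gives (a). Taking $x=v^*$ and a second-best design $l$ gives (b). Taking $j=r_b$ and $x=v_b+g\sigma_{b,r_b}$ shows that some $r$ has $\mu_{l,r}-x\ge g\sigma_{l,r}$, which gives (c).

### 3.3 A Sharper Procedure for Two Designs

Let $k=2$ and let all variances equal one. The task is then to find which design owns the largest of the $2m$ means. We apply successive rejects (Audibert et al., 2010) to the scenarios, with different levels for the two designs. Each scenario has a single stream, which is extended only when necessary. Define

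$$
\ell(s,t)=\min\{1/4,\,2/t\}+2/s^2 .
$$

**Two-Design Procedure**

1. Make all scenarios active. While each design has at least two active scenarios, repeat:
   - a. Raise each active scenario to level $\ell(s,t)$, where $s$ and $t$ count the active scenarios of its own design and of the other design.
   - b. Deactivate the active scenario with the smallest sample mean.
2. One design now has a single active scenario. Raise it to level $(1+\sqrt m)/4$, and raise the active scenarios of the other design to level $(1+1/\sqrt m)/4$.
3. Select the design that does not own the largest active sample mean.

**Theorem 8** *For $k=2$, equal variances and every $m\ge1$,*

$$
\frac{(1+\sqrt m)^2}4\le\rho^*\le\frac{(1+\sqrt m)^2}4+10.
$$

*Proof.* The lower bound is (9). For the upper bound we verify the conditions of Lemma 5. Let $l$ be the non-best design. For any set $J$ of $t$ scenarios of $b$, (10), the triangle inequality in $\mathbb R^2$ and Jensen's inequality give

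$$
\frac1t\sum_{j\in J}(v_l-\mu_{b,j})\ge g\Big(\frac1{\alpha_{l,r_l}}+\frac t{\sum_{j\in J}\alpha_{b,j}}\Big)^{1/2}\ge g(1+\sqrt t). \tag{15}
$$

Assume (11). Suppose that $(l,r_l)$ is deactivated while $l$ has $s$ active scenarios and $b$ has an active set $J$ of size $t\ge2$. As in Khair & Komiyama (2026), we use all the resulting comparisons together. The sample mean of $(l,r_l)$ is at most the average of those in $J$. By (11) and the Cauchy–Schwarz inequality, the left-hand side of (15) is less than

$$
g\Big(\frac1{\ell(s,t)}+\frac1{t\,\ell(t,s)}\Big)^{1/2}\le g\Big(\max\Big\{4,\frac t2\Big\}+\frac t2\Big)^{1/2}\le g(1+\sqrt t).
$$

This is a contradiction, so $(l,r_l)$ stays active. The reciprocals of the two levels in Step 2 sum to 4. Each final comparison between the designs thus has absolute error less than $2g\le\Delta_l$, and $b$ is selected.

It remains to add up the final levels. The terms $2/s^2$ contribute at most $4\sum_{s\ge2}s^{-2}$ for deactivated scenarios, $1/2$ for the single scenario, and 1 for the other active scenarios. Their total is below 4.1, and we now set them aside.

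For $u=2,\dots,m$, call a scenario *leading* if its deactivation is the first to take a design from $u$ to $u-1$ active scenarios. Besides these $m-1$ scenarios and the single one, there are $m$ scenarios. Allow $(1+1/\sqrt m)/4$ for each of them. Together with the single scenario, this allowance totals $(1+\sqrt m)^2/4$.

The leading scenarios with $u\le16$ cost at most $15/4$. If $m\ge17$, let $t^*$ be the larger of the two counts just before the leading deactivation with $u=17$. A leading scenario with $u\ge17$ costs at most $2/\max\{u,t^*\}$, so these cost at most $2+(m-t^*)/8$ in total.

By that time, $m-t^*$ non-leading scenarios have been deactivated. Each cost at most $2/17$, which is at least $1/8$ below its allowance. The total excess is therefore at most $4.1+3.75+2<10$. □

## 4 Numerical Examples

The figures in this section are evaluations of the proved bounds; no simulations are reported. With equal variances, setting $u=1/2$ in (6) gives $\rho(\pi)(\omega_{1,j}+\omega_{2,j_2})\ge1$. This bounds the price of two existing approaches:

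- *Equal allocation (EA):* each scenario receives a fraction $1/(km)$ of the budget, so the price is at least $km/2$.
- *Additive allocation (AA):* each round samples $k+m-1$ distinct scenarios once, so the price is at least $(k+m-1)/2$.

We consider four examples.

- *Example 1: two designs, equal variances.* For $m=400$, Theorem 8 gives $110.25\le\rho^*\le120.25$. AA pays at least 200.5 and EA at least 400.
- *Example 2: many designs, equal variances.* For $k=m^2$ and $m\to\infty$, we have $\rho^*\sim m/4$. AA pays at least $m^2/2$, so its price exceeds the optimum by an unbounded factor.
- *Example 3: $k=20$, $m=5$, equal variances.* These are the dimensions of the first test problem of Gao et al. (2017). By (9), $\rho^*>3.86$. Every procedure thus attains less than 26% of the rate (1) at some configuration of means of this size.
- *Example 4: scenario-dependent variances.* Let $\sigma_{i,j}=\sigma_j$, as in the second and third test problems of Gao et al. (2017), normalized so that $\min_j\sigma_j=1$. Theorem 1 gives
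$$\rho^*=\sum_{j=1}^m\frac{\sigma_j^2}{(\sigma_j+1)^2}+\kappa^2\ln k+O(m^{3/4}).$$
A single noisy scenario thus multiplies the term $\ln k$ by the full variance ratio.

## 5 Conclusions

We determined the budget factor needed to recover the robust OCBA exponent when the means, and hence the critical scenarios, are unknown. For independent normal outputs with known variances of bounded ratio, it is asymptotic to $M+\Lambda$, which is $m/4+\ln k$ to first order under a common variance. In the worst case over the means, the price is therefore linear in the number of scenarios and logarithmic in the number of designs.

The results concern error exponents. The constants in R-SCAN are large, and we make no claim about its performance at small budgets. When $k$ grows with $m$, our bounds on the second-order term, of orders $\sqrt m$ and $m^{3/4}$, do not match. Upper bounds for unknown unequal variances are also left open.

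## References

- Audibert, J.-Y., Bubeck, S., & Munos, R. (2010). Best arm identification in multi-armed bandits. In *Proceedings of the 23rd Conference on Learning Theory*.
- Carpentier, A., & Locatelli, A. (2016). Tight (lower) bounds for the fixed budget best arm identification bandit problem. In *Proceedings of the 29th Conference on Learning Theory*.
- Chen, C. H., Lin, J., Yücesan, E., & Chick, S. E. (2000). Simulation budget allocation for further enhancing the efficiency of ordinal optimization. *Discrete Event Dynamic Systems*, 10, 251–270.
- Degenne, R. (2023). On the existence of a complexity in fixed budget bandit identification. In *Proceedings of the 36th Conference on Learning Theory*. arXiv:2303.09468.
- Fan, W., Hong, L. J., & Zhang, X. (2020). Distributionally robust selection of the best. *Management Science*, 66, 190–208.
- Gao, S., Xiao, H., Zhou, E., & Chen, W. (2017). Robust ranking and selection with optimal computing budget allocation. *Automatica*, 81, 30–36.
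- Garivier, A., Kaufmann, E., & Koolen, W. M. (2016). Maximin action identification: a new bandit framework for games. In *Proceedings of the 29th Conference on Learning Theory*.
- Glynn, P., & Juneja, S. (2004). A large deviations perspective on ordinal optimization. In *Proceedings of the 2004 Winter Simulation Conference* (pp. 577–585).
- Goldberger, M. (2026). Fundamental limitations of fixed-budget best-arm identification. arXiv:2607.11635.
- Karnin, Z., Koren, T., & Somekh, O. (2013). Almost optimal exploration in multi-armed bandits. In *Proceedings of the 30th International Conference on Machine Learning*.
- Kenyon, C., & Yao, A. C. (1990). On evaluating Boolean functions with unreliable tests. *International Journal of Foundations of Computer Science*, 1, 1–10.
- Khair, M., & Komiyama, J. (2026). Rethinking successive rejects algorithms. arXiv:2610.22051.
- Komiyama, J., Tsuchiya, T., & Honda, J. (2022). Minimax optimal algorithms for fixed-budget best arm identification. In *Advances in Neural Information Processing Systems 35*.
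- Li, Y., Nguyen, T., & Jun, K.-S. (2026). ε-good action identification in fixed-budget Monte Carlo tree search. arXiv:2605.11324.
- Li, Z., & Wan, Y. (2026). Large deviations in ranking and selection: limits and value of targeting rate-optimal sample allocations. arXiv:2611.41669.
- Li, Z., Wan, Y., & Hong, L. J. (2025). Sequential additivity in distributionally robust ranking and selection. arXiv:2509.06147.
- Wan, Y., Li, Z., & Hong, L. J. (2024). New additive OCBA procedures for robust ranking and selection. arXiv:2412.06020.
- Wu, D., & Zhou, E. (2018). Analyzing and provably improving fixed budget ranking and selection algorithms. arXiv:1811.12183.
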